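# A Logarithmic-Depth Circuit for Estimating Intrinsic Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local dimension and the scalar curvature describe the shape of a point cloud near one of its points. The main theorem of Nghiem, Do, Wei and Phan states that a quantum algorithm estimates both with complexity polylogarithmic in the number $N$ of points. The complexity there is circuit depth, with order $N^2$ ancillas available. We give a short proof by replacing their circuits with ordinary arithmetic. The diffusion distance is a distance between two rows of the kernel matrix, and the local dimension is determined by the signs of small determinants, so no eigenvalue has to be computed. For a fixed neighborhood size, the depth is logarithmic, the dimension is exact, and no singular-value gap is needed. The circuit is deterministic and uses only NOT, CNOT and Toffoli gates.

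## I. Introduction

Data in a high-dimensional space often lie close to a manifold of much smaller dimension. The *local dimension* counts the directions in which such data vary near a point, and can be estimated by principal component analysis (PCA) of a neighborhood. The *scalar curvature* measures how the volumes of small balls depart from their Euclidean values. Hickok and Blumberg [2] turned this description into an estimator for point clouds.

Quantum algorithms have been proposed for several problems of this kind, including diffusion maps [3, 4]. Nghiem, Do, Wei and Phan [1] consider $N$ points in $\mathbb R^m$ and neighborhoods of size $k$ (their $\mathcal N$). Their Theorem III.1 states that the local dimension $d_i$ and curvature $S(\mathbf x_i)$ can be estimated to accuracy $\epsilon$, with classical assistance of cost $O(\log N)$, in complexity

$$
O\!\left(\frac{\log^{k+3}(N/\epsilon)}{\Delta^{k}\epsilon}+\frac{\log(mk)\log^{d_i}m}{\delta^{d_i}\epsilon}\right). \tag{I.1}
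$$

Here $\Delta$ is a gap between distances and $\delta$ is a gap between singular values. Treating $k,\Delta,\delta$ as constants, they write this as $O(\epsilon^{-1}\log^{k+3}(N/\epsilon))$ for $N\gg m$ and $O(\epsilon^{-1}\log^{d_i+1}m)$ for $m\gg N$. Their argument, the only earlier one we know, combines state preparation, block-encodings, singular value transformation and two rounds of quantum PCA.

In this work we obtain the same outputs from the same inputs, within the same bound, without these tools. We keep the stages of their pipeline and change how each is implemented. The guiding idea is that the hardware used to load data at low depth could run a parallel classical computation instead. This idea appears in work of Aaronson [5], Ciliberto et al. [6], and Jaques and Rattew [7]. The algebraic ingredients are also known, and are credited where they occur. Our contribution is to show that they suffice for this theorem.

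Section II defines the estimator. Section III presents the algorithm and the theorem, which is proved in Appendices A–D. Section IV discusses the cost model.

## II. Classical Algorithm

We use the definitions of [1, Secs. II–III and App. G]. Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$, and fix hyperparameters $\sigma,h>0$, $0<\tau<1$ and $2\le k\le N-2$. Logarithms are to base 2. Put

$$
D_{jl}=\|\mathbf x_j-\mathbf x_l\|^2,\qquad K_{jl}=e^{-D_{jl}/\sigma^2}.
$$

If $K$ has eigenvalues $\lambda_n$ and real orthonormal eigenvectors $\psi_n$, the estimated *geodesic distance* is given by

$$
d_G^2(\mathbf x_j,\mathbf x_l)=\sum_n\lambda_n^2\big(\psi_n(j)-\psi_n(l)\big)^2. \tag{II.1}
$$

List the indices as $i_0=i,i_1,i_2,\dots$ in increasing order of $r_a=d_G(\mathbf x_i,\mathbf x_{i_a})$. The *neighborhood* of a point consists of its $k$ nearest points, itself included.

Let $C$ be the $k\times m$ matrix whose rows are $\mathbf x_{i_0},\dots,\mathbf x_{i_{k-1}}$ minus their mean. Let $\mu_1\ge\dots\ge\mu_k\ge0$ be the eigenvalues of $CC^{\mathsf T}$. The *local dimension* is

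$$
d_i=\min\{p:\ \mu_1+\dots+\mu_p\ge\tau(\mu_1+\dots+\mu_k)\}. \tag{II.2}
$$

For $0\le a\le k$, let $0=q_{a,0}\le q_{a,1}\le\cdots$ be the sorted values of $d_G^2(\mathbf x_{i_a},\cdot)$, so that $r_a=\sqrt{q_{0,a}}$. Write $d=d_i$, and let $\omega_d$ be the volume of the unit $d$-ball. The *densities* and, for $1\le a\le k$, the *normalized volumes* are

$$
\rho_a=\sum_{c=0}^{k-1}e^{-q_{a,c}/h^2},\qquad V_a=\frac1{\omega_d r_a^d}\sum_{c=0}^{a}\frac1{\rho_c}. \tag{II.3}
$$

The *curvature estimate* is

$$
S(\mathbf x_i)=-6(d+2)A,\qquad A=\frac{\sum_{a=1}^kV_a}{k+\sum_{a=1}^kr_a^2}. \tag{II.4}
$$

This $A$ is Eq. (III.10) of [1]. It differs from the least-squares coefficient for the model $V=1+Ar^2$, which is $\sum_a r_a^2(V_a-1)/\sum_a r_a^4$. Our proof covers both choices. As in [1], accuracy is measured against these estimators, and their statistical convergence is not at issue.

## III. Quantum Algorithm

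We first make the computational model explicit.

1. **Cost.** Complexity means circuit depth, and classical cost means parallel time. This is the accounting behind (I.1). The distances are loaded in [1, App. C] by the method of [8], which for $N^2$ amplitudes takes depth $O(\log N)$ and order $N^2$ ancillas. Its $O(\log N)$ classical preprocessing is parallel time, with order $N^2$ space.

2. **Data.** Ref. [1] does not specify a number format, so we treat two. For *$w$-bit data*, the numbers $D_{jl},\sigma^2,h^2,\tau$ are multiples of $2^{-w}$ smaller than $2^w$. For *real data*, they are arbitrary, and the classical assistant performs arithmetic, comparisons, elementary functions and rounding at unit cost.

3. **Gap.** We are given $0<\Delta\le1$ such that
$$
r_{a+1}-r_a\ge\Delta\qquad(0\le a\le k). \tag{III.1}
$$
The gap in [1, Table I] is the minimum over all $a$, so it satisfies this condition.

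The algorithm works with $b$ fractional bits, where $b$ is chosen in Appendix C.

**Step 1: Kernel.** Evaluate all entries of $K$ in parallel.

**Step 2: Nearest points.** Use the identity
$$
d_G^2(\mathbf x_j,\mathbf x_l)=\sum_{s=1}^N(K_{js}-K_{ls})^2 \tag{III.2}
$$
to compute and rank the distances from $\mathbf x_i$. Then do the same for $\mathbf x_{i_1},\dots,\mathbf x_{i_k}$ in parallel.

**Step 3: Dimension.** Recover $CC^{\mathsf T}$ from the $k^2$ entries of $D$ within the neighborhood. Decide each inequality in (II.2) from the signs of determinants.

**Step 4: Curvature.** Evaluate (II.3) and (II.4) for every $d\in\{1,\dots,k\}$, and keep the value for $d=d_i$.

| Objective | Depth | Gates |
|---|---|---|
| Kernel | $O(\log^2b)$ | $N^2b^{O(1)}$ |
| Nearest points (App. A) | $O(\log N+\log^2b)$ | $N^2b^{O(1)}$ |
| Dimension (App. B) | $O(\log N+k^2+\log^2b)$ | $(N^2+2^{O(k)})b^{O(1)}$ |
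| Curvature (App. C) | $O(\log^2b)$ | $b^{O(1)}$ |

**Table I.** Cost of the four steps, derived in Appendix D.

These steps give the following result, in which all implied constants are absolute.

**Theorem III.1.** *Assume (III.1), let $0<\epsilon\le1$, and put $\ell=w+\log\frac{N}{\epsilon\Delta}$.*

*(a) For $w$-bit data, there is a circuit of NOT, CNOT and Toffoli gates that, with certainty, outputs $d_i$ exactly and $S(\mathbf x_i)$ to within $\epsilon$. It depends only on $N,k,w,\epsilon,\Delta$, and receives the data and $i$ as a basis state. It has $(N^2+2^{O(k)})(k\ell)^{O(1)}$ gates and qubits, and depth*

$$
O\big(\log N+k^2+\log^2\ell\big). \tag{III.3}
$$

*(b) For real data, the same accuracy and bounds hold with $w=\max\{1,\lceil\log h^{-2}\rceil\}$, given $O(k^2)$ parallel steps of classical assistance.*

To recover the theorem of [1], take real data with fixed $h$, or words of length $w=O(\log(Nm/\epsilon))$. Then (III.3) is

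$$
O\big(\log(N/\epsilon)+\log(1/\Delta)+k^2+\log m\big).
$$

Since $\log(N/\epsilon)\ge2$, the first three terms are within the first term of (I.1). The last is within the second, $\delta$ being a constant there. For constant $k$ and $\Delta$, the depth is $O(\log(Nm/\epsilon))$, which gives the bounds in both regimes $N\gg m$ and $m\gg N$.

In (a), the assistant only writes the input bits, with one layer of NOT gates. In (b), its cost is $O(1)$ when $k=O(1)$, the convention under which [1, App. F] counts its own classical steps.

## IV. Discussion

**Comparison with the block-encoding argument.** We make no claim about the depth of the particular circuits in [1]. Their Lemma D.3 produces an operator of norm at most $N^{-2}$, to which a negative power is then applied. The cost in their Lemma D.1 is proportional to the reciprocal of the smallest eigenvalue, and we do not find this factor in their Appendix H. Storing distances as binary numbers avoids such normalization factors.

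**Depth and gate count.** All the $r_a$ lie in $[0,\sqrt N]$, by (III.2). If $\Delta$ is the minimum over all $N-1$ gaps, then $\Delta\le\sqrt N/(N-1)$, so (I.1) is at least of order $N^{k/2}$. For fixed $k\ge5$ and $w=O(\log N)$, even our gate count then lies within (I.1).

A constant $\Delta$ can therefore refer only to the nearer points, as in (III.1). In that case the polylogarithmic bound cannot count all operations.

**Proposition IV.1.** *Let $m=2$, $k=3$, $\sigma=1$ and $\tau>3/4$. There is a constant $\Delta>0$ such that finding $d_i$ with bounded error, on inputs satisfying (III.1), takes $\Omega(\sqrt N)$ quantum queries to the coordinates and distances.*

The proof is in Appendix E. Theorem III.1 does not depend on it.

**Quantum advantage.** Our circuit is also a classical circuit. The exponential separation described in [1] compares quantum depth with sequential classical time. When both sides are measured by depth, the classical side meets the same bound.

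## V. Conclusion

The dimension and curvature estimators of [1] can be evaluated in logarithmic depth by sums, comparisons and a calculation on one small matrix. This proves the complexity statement of their main theorem with no spectral subroutine. We have not considered their separate theorem on diffusion maps, whose output does involve eigenvectors of an $N\times N$ matrix.

## Appendix A: Obtaining geodesic distances and nearest points

Let $e_j$ denote the standard basis vectors. Both (II.1) and (III.2) equal $\|K(e_j-e_l)\|^2$, expanded in the eigenbasis and in the standard basis respectively. This is the usual equivalence between the two forms of the diffusion distance [9].

Put $\eta=2^{-b}$. Step 1 supplies numbers $\tilde K_{jl}\in[0,1]$ within $\eta$ of $K_{jl}$. Given a center $j$, encoded as the bit vector $e_j$, extract its row $e_j^{\mathsf T}\tilde K$. Then compute exactly, for all $l$ in parallel,

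$$
u_l=\sum_s(\tilde K_{js}-\tilde K_{ls})^2,\qquad
\operatorname{rank}(l)=\sum_s\big[\,u_s<u_l\ \text{ or }\ (u_s=u_l\text{ and }s<l)\,\big].
$$

Brackets denote indicators, and this is sorting by counting [10]. For $0\le a\le k$, the vector $([\operatorname{rank}(l)=a])_l$ encodes the point of rank $a$. Its computed squared distance is $\sum_l[\operatorname{rank}(l)=a]\,u_l$.

**Lemma A.1.** *If $8N\eta<\Delta^2$, then Step 2 finds $i_0,\dots,i_k$ correctly and returns each $q_{a,c}$, for $0\le a,c\le k$, to within $4N\eta$.*

*Proof.* Each difference $\tilde K_{js}-\tilde K_{ls}$ has error at most $2\eta$, and squaring is 2-Lipschitz on $[-1,1]$. So each $u_l$ has error at most $4N\eta$.

For $a\le k$ and $c>a$, we have $r_c^2-r_a^2\ge\Delta^2>8N\eta$. Hence the first $k+1$ ranks about $\mathbf x_i$ are correct.

Finally, changing every entry of a list by at most $4N\eta$ changes each entry of the sorted list by at most $4N\eta$. This gives the bound on $q_{a,c}$, with no gap needed about the other centers. ∎

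## Appendix B: Estimating the intrinsic dimension

Let $\Pi$ be the $k\times N$ matrix with rows $e_{i_0}^{\mathsf T},\dots,e_{i_{k-1}}^{\mathsf T}$, found in Step 2. With $\mathbf 1\in\mathbb R^k$ the all-ones vector, compute exactly

$$
H=-J\,\Pi D\Pi^{\mathsf T}J,\qquad J=kI-\mathbf 1\mathbf 1^{\mathsf T}.
$$

This is the double centering of multidimensional scaling [11].

For $1\le p<k$, the *additive compound* $H^{[p]}$ is the matrix, in the standard basis of $\bigwedge^p\mathbb R^k$, of the map

$$
v_1\wedge\dots\wedge v_p\ \longmapsto\ \sum_{a=1}^p v_1\wedge\dots\wedge Hv_a\wedge\dots\wedge v_p.
$$

It has order $\binom kp\le2^k$, and each entry is a signed sum of at most $p$ entries of $H$. We use it, as in [12], to express a bound on a sum of eigenvalues as a matrix inequality. Put $M_p=\tau\operatorname{Tr}(H)I-H^{[p]}$.

**Lemma B.1.** *We have $p<d_i$ if and only if all leading principal minors of $M_p$ are positive.*

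*Proof.* Let $Y$ have rows $\mathbf x_{i_0},\dots,\mathbf x_{i_{k-1}}$, and let $y$ list their squared norms. Then

$$
\Pi D\Pi^{\mathsf T}=y\mathbf 1^{\mathsf T}+\mathbf 1y^{\mathsf T}-2YY^{\mathsf T}.
$$

Since $J\mathbf 1=0$ and $JY=kC$, we get $H=2k^2CC^{\mathsf T}$.

Fix an orthonormal eigenbasis of $H$. The wedges of $p$ distinct members form an orthonormal eigenbasis of $H^{[p]}$, and each eigenvalue is the sum of the corresponding $p$ eigenvalues of $H$. Thus $M_p$ is symmetric, with least eigenvalue

$$
2k^2\big(\tau(\mu_1+\dots+\mu_k)-(\mu_1+\dots+\mu_p)\big).
$$

By (II.2), this is positive exactly when $p<d_i$. Sylvester's criterion finishes the proof. ∎

Step 3 outputs one plus the number of $p$ that pass this test. The arithmetic is exact, so the answer is correct even if eigenvalues coincide or equality holds in (II.2).

## Appendix C: Estimating volumes and curvature

Put $L=2^\ell$. Each of $N$, $k$, $1/\Delta$, $1/\epsilon$ and $h^{-2}$ is at most $L$.

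**Lemma C.1.** *For a sufficiently large absolute constant $c_0$, the choice $b=\lceil c_0k\ell\rceil$ satisfies the hypothesis of Lemma A.1, and Step 4 has error at most $\epsilon$.*

*Proof.* The first claim follows from $8N/\Delta^2\le8L^3$.

For the second, fix $d\le k$. With either choice of $A$, Eqs. (II.3) and (II.4) compute $S$ from the $q_{a,c}$ and the stored constant $\omega_d$ in a number of layers bounded by an absolute constant. Each operation is a signed sum of at most $k+1$ terms, a product, a quotient, a square root, the power $r_a\mapsto r_a^d$, or the map $q\mapsto e^{-q/h^2}$.

The exact values satisfy

$$
\Delta\le r_a\le\sqrt N\quad(a\ge1),\qquad 1\le\rho_a\le k,\qquad (2/\sqrt d)^d\le\omega_d\le2^d.
$$

Here $\rho_a\ge1$ because $q_{a,0}=0$, and the bounds on $\omega_d$ come from the inscribed and circumscribed cubes. So there is $\Lambda=L^{O(k)}$ such that all intermediate values have magnitude at most $\Lambda$, and all denominators and radicands are at least $1/\Lambda$.

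Within distance $1/(2\Lambda)$ of its exact arguments, each operation is therefore $L^{O(k)}$-Lipschitz. For the power this uses $r_a\le L$ and $d\le k$. For the exponential it uses $h^{-2}\le L$ and the nonnegativity of the computed $q$.

The inputs have error at most $4N\eta$, and each operation adds a rounding error $O(\eta)$. By induction on the layers, every error is at most $L^{O(k)}\eta$, provided this quantity is below $1/(2\Lambda)$. Since $\eta\le L^{-c_0k}$, a large $c_0$ puts it below both $1/(2\Lambda)$ and $\epsilon$. ∎

## Appendix D: Complexity analysis

We use four standard facts about Boolean circuits of fan-in two.

1. A sum of $n$ numbers of $O(b)$ bits has depth $O(\log n+\log b)$ and size $n(b+\log n)^{O(1)}$ [13].
2. On numbers of $O(b)$ bits, exact comparison and multiplication have depth $O(\log b)$. Division, square root and $e^{-x}$ for $x\ge0$, to within $2^{-b}$, have depth $O(\log^2b)$. All have size $b^{O(1)}$ [13, 14].
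3. The determinant of an $n\times n$ matrix with $O(b)$-bit entries has depth $O(\log^2(nb))$ and size $(nb)^{O(1)}$ [15]. With unit-cost arithmetic, it has depth $O(\log^2n)$ and size $n^{O(1)}$ [16].
4. Fan-out can be reduced to two at a constant-factor cost in size and depth, plus an additive depth logarithmic in the number of outputs [17].

In Fact 2, the arguments are brought into a fixed interval in the usual way. A radicand is rescaled by a power of 4. For $e^{-x}$, return 0 if $x>b$. Otherwise compute $e^{-x/2^n}$ with $n=\lceil\log b\rceil$ and square it $n$ times, keeping $O(b)$ guard bits.

*Proof of Theorem III.1.* Take $b$ from Lemma C.1, so that $b\ge\max\{k,w,\log N\}$. Correctness follows from Lemmas A.1, B.1 and C.1. It remains to check Table I.

- **Step 1** consists of $N^2$ independent divisions and exponentials, with the results clipped to $[0,1]$.
- **Step 2** runs the procedure of Appendix A once, and then $k$ times in parallel. Each run has a bounded number of rounds of products, comparisons and $N$-term sums. A round has $O(N^2)$ operands of $O(b)$ bits.
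- **Step 3** forms $H$ by four matrix products, using $O(kN^2)$ scalar products. It then forms the $M_p$ and evaluates at most $2^k$ determinants in parallel. These have order at most $2^k$ and $O(b)$-bit entries, hence depth $O(k^2+\log^2b)$.
- **Step 4** has a bounded number of layers, each with $k^{O(1)}$ operations on $O(b)$-bit numbers. The power $r_a^d$ is computed by an exact product tree and then rounded, in depth $O(\log k\log b)$.

Summing these costs and substituting $b=O(k\ell)$ gives the stated bounds for a Boolean circuit, which we may take to use AND and NOT gates. Reduce its fan-out by Fact 4. Then let each gate write into a fresh ancilla, using a Toffoli gate for AND and a CNOT gate for copying, as in reversible simulation [18]. The bounds are preserved. The state is always a basis state, so measurement returns the output with certainty. This proves (a).

For (b), the assistant evaluates and rounds the entries of $K$ in $O(1)$ parallel steps, and the circuit performs Step 2. From the measured indices and distances, the assistant performs Steps 3 and 4 in exact arithmetic. This takes $O(k^2)$ parallel steps by Fact 3. The three lemmas use $w$ only through $h^{-2}\le2^w$, so they apply unchanged. ∎

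## Appendix E: A lower bound on queries

*Proof of Proposition IV.1.* Let $z\in\{0,1\}^{N-4}$ have at most one nonzero bit. Deciding whether $z=0$ with bounded error takes $\Omega(\sqrt N)$ quantum queries [19].

Fix a small power of two $t$. Take the four points $t(a,0)$ for $a=0,1,2,3$, with $\mathbf x_i$ the origin. For each $j$, add the point $t(0,1)$ if $z_j=1$, and the far point $(jN,0)$ otherwise.

As $N\to\infty$, Eq. (III.2) shows that every far point has $d_G\ge1-o(1)$ from the origin. For a near point $tv$, expanding the exponentials gives

$$
d_G^2(0,tv)=t^4F(v)+O(t^6)+o(1),\qquad F(v)=\sum_{u:\ tu\text{ is near}}\big(\|v\|^2-2\,v\cdot u\big)^2.
$$

If $z=0$, the values of $F$ at $(1,0),(2,0),(3,0)$ are $36,96,180$. Otherwise they are $37,112,261$, and $F(0,1)=5$. So for small fixed $t$ and large $N$, condition (III.1) holds with a constant $\Delta$.

If $z=0$, the neighborhood is collinear and $d_i=1$. Otherwise it is $\{0,t(0,1),t(1,0)\}$, with $(\mu_1,\mu_2,\mu_3)=(t^2,t^2/3,0)$. The first eigenvalue then carries a fraction $3/4<\tau$ of the total, so $d_i=2$.

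Thus $d_i$ decides whether $z=0$. Each coordinate or distance depends on at most two bits of $z$, so a query to it can be simulated by $O(1)$ queries to $z$. ∎
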